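\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pm}{\mathcal{P}_m}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\cCh}{\overline{\mathcal{C}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
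\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\Large\textbf{A Sharp Dimension-Free Approximation by Independent Sums for Random Walks on the Cone of Hermitian Positive Definite Matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study random walks with independent, unitarily invariant steps on the cone of $m\times m$ Hermitian positive definite matrices. Conditionally on the spectra of the steps, the vector of log-eigenvalues of the walk is a constant, plus a sum of independent centered vectors, plus a remainder. We find the best bound on the moment-generating function of this remainder that holds for all spectra. The bound does not depend on the number of steps. In every dimension it gives variance less than $\pi^2/3$ for each coordinate of the remainder, and covariance matrix at most $(\pi^2/2)I_m$. Under the same conditioning, we deduce that the Riemannian distance from the starting point is an explicit constant plus a sum of independent real variables, up to an error with a universal exponential tail. Centered Hoffmann-J{\o}rgensen, Bernstein, and Berry--Esseen inequalities with absolute constants follow. For complex Wishart steps with at least $m$ degrees of freedom no conditioning is needed. The cone of real symmetric matrices is not covered.
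\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the random walk
\begin{equation}
\label{eq:walk}
S_0=I_m,\qquad S_{j}=S_{j-1}^{1/2}X_{j}S_{j-1}^{1/2},\quad j\ge1,
\end{equation}
on $\Pm$, the cone of $m\times m$ Hermitian positive definite matrices, where the steps $X_j$ are independent and unitarily invariant. For the corresponding walk on real matrices, Bagyan and Richards \cite{BR} adapted the Hoffmann-J{\o}rgensen inequality of Khare and Rajaratnam \cite{KR} and sought computable tail bounds for the Riemannian distance $d_R(I_m,S_n)$. Their upper tail bound for Wishart steps rests on the triangle inequality, so it becomes informative only beyond the expected total length of the steps. We address the underlying question: how close is the walk to a sum of independent random variables, when nothing is assumed about the dimension, the number of steps, or their sizes?

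Let $\ell(S_n)\in\R^m$ consist of the logarithms of the eigenvalues of $S_n$, in decreasing order. Let $h(S_n)\in\R^m$ consist of the logarithms of the pivots in its Cholesky factorization. It is classical that $h(S_n)$ is a sum of $n$ independent vectors. Fix the spectra of the steps, and let $R_n$ be the difference $\ell(S_n)-h(S_n)$ centered at its mean. Our main result is that, for $s\in\R^m$ with $\max_i(s_i-s_{i+1})<1$,
\begin{equation}
\label{eq:intro}
\E\, e^{\ip{s}{R_n}}\le\prod_{1\le i<j\le m}\frac{e^{-u_{ij}}}{1-u_{ij}},
\qquad u_{ij}=\frac{s_i-s_j}{j-i}.
\end{equation}
The right-hand side involves neither $n$ nor the steps, and it is best possible for every $m$, $n$, and $s$. In particular, every log-eigenvalue of the walk differs from a sum of independent variables by a term of variance less than $\pi^2/3$. Our proof uses structure that is special to complex matrices, and we do not obtain an analogue for the real cone considered in \cite{BR}.

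For fixed $m$, comparing $\ell$ with $h$ is a standard route to limit theorems \cite{BL,Newman}. Hanin and Paouris \cite{HP} made the comparison quantitative in $m$ for real Gaussian products, bounding the sum of the first $k$ coordinates of $\ell-h$ by a quantity of order $k\log(em/k)$. That estimate has been extended to real and complex invariant matrices \cite{Dong} and to factors with independent entries \cite{HJ}. Inequality \eqref{eq:intro} shows that, in the Hermitian case, the random part of this sum is far smaller: given the spectra of the steps, its variance is at most $2+\log k$. Precise limit theorems as $m\to\infty$ are due to Gorin and Sun \cite{GS}, Liu, Wang, and Wang \cite{LWW}, and Ahn \cite{Ahn}. They resolve finer scales than \eqref{eq:intro} does, but they require either an exactly solvable step distribution or spectra confined to a fixed compact interval.

In Section \ref{sec:walks} we set up the notation and introduce a class of \emph{admissible} distributions, which contains every invariant distribution with a fixed spectrum. Proposition \ref{prop:closure} shows that the class is preserved by the walk. This combines the correspondence between products and sums of complex matrices \cite{Klyachko,RV} with the log-concavity of asymptotic multiplicities, which goes back to Okounkov \cite{Okounkov} and was used for sums of random matrices by Narayanan, Sheffield, and Tao \cite{NST}.

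In Section \ref{sec:main} we prove \eqref{eq:intro} for admissible steps. The key is a formula of Biane, Bougerol, and O'Connell \cite{BBO} for the probability that Brownian motions with drift never collide. We observe that this probability is log-concave \emph{jointly} in the starting point and the drift, and that this property yields \eqref{eq:intro}. We then derive Hoffmann-J{\o}rgensen, Berry--Esseen, and Poincar\'e inequalities for the log-eigenvalues.

Section \ref{sec:distance} treats the Riemannian distance. For steps with fixed spectra, Theorem \ref{thm:distance} writes it as an explicit constant plus a sum of independent real variables, with an error of order one. Its fluctuations are therefore at most of order $\sqrt n$, however long the steps are. In Section \ref{sec:wishart} we make the results explicit for complex Wishart steps. Appendix \ref{appendix} derives a product formula used in Section \ref{sec:walks}.

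\section{Invariant random matrices and their pivots}
\label{sec:walks}

Throughout, $m\ge2$, $|\cdot|$ is the Euclidean norm, and $e_1,\ldots,e_m$ is the standard basis of $\R^m$. The letter $C$ denotes an absolute constant whose value may change from line to line. We write $H_k=1+\frac12+\cdots+\frac1k$, with $H_0=0$. Let $\Ch=\{x\in\R^m:x_1>\cdots>x_m\}$, and set
$$
\rho=(m-1,\ldots,1,0),\qquad \Delta(w)=\prod_{i<j}(w_i-w_j),\qquad A(w,x)=\det\big(e^{w_ix_j}\big)_{i,j=1}^m .
$$
Thus $A(\rho,x)=\prod_{i<j}(e^{x_i}-e^{x_j})$.

For $X\in\Pm$, let $\ell(X)\in\cCh$ be the vector of log-eigenvalues, so that $d_R(I_m,X)=|\ell(X)|$. Write $X=TT^*$ with $T$ lower triangular and positive on the diagonal, and let $X_{[k]}$ be the leading $k\times k$ submatrix of $X$. The \emph{log-pivots} of $X$ are
$$
h_k(X)=\log T_{kk}^2=\log\det X_{[k]}-\log\det X_{[k-1]},\qquad k=1,\ldots,m,
$$
where $\det X_{[0]}=1$. The vectors $\ell(X)$ and $h(X)$ have the same sum of coordinates.

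A random matrix $X\in\Pm$ is \emph{invariant} if $VXV^*$ has the distribution of $X$ for every unitary $V$. Given $\ell(X)=x$, such a matrix is distributed as $V\diag(e^{x_1},\ldots,e^{x_m})V^*$ with $V$ Haar-distributed. If $\ell(X)$ is nonrandom we say that $X$ has a \emph{fixed spectrum}.

\begin{lemma}
\label{lem:additive}
Let $X_1,X_2,\ldots$ be independent and invariant. Then each $S_j$ is invariant, and the increments $h(S_j)-h(S_{j-1})$ are independent, the $j$th being distributed as $h(X_j)$.
\end{lemma}

\begin{proof}
Conjugating all the steps by one unitary matrix conjugates $S_j$ by that matrix, which proves invariance. Let $T_j$ be the Cholesky factor of $S_j$. Then $S_j^{1/2}=T_jV_j$, where $V_j$ is unitary and depends only on $X_1,\ldots,X_j$. By invariance, the matrices $\widetilde X_j=V_{j-1}X_jV_{j-1}^*$ are independent and distributed as the $X_j$. Since $S_j=T_{j-1}\widetilde X_jT_{j-1}^*$, the matrix $T_j$ is $T_{j-1}$ times the Cholesky factor of $\widetilde X_j$. Hence $h(S_j)=h(S_{j-1})+h(\widetilde X_j)$.
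\end{proof}

We need two classical formulas. Let $X$ be invariant with $\ell(X)=x\in\Ch$ fixed, and put $x^{(j)}=\ell(X_{[j]})\in\R^j$. The eigenvalues of the leading submatrices are uniformly distributed subject to interlacing \cite{Baryshnikov}. Equivalently, $(x^{(1)},\ldots,x^{(m-1)})$ has the density
\begin{equation}
\label{eq:GT}
\frac{\Delta(\rho)}{A(\rho,x)}\exp\Big(\sum_{j=1}^{m-1}\sum_{i=1}^jx^{(j)}_i\Big)
\quad\text{on}\quad\big\{x^{(j+1)}_{i+1}\le x^{(j)}_i\le x^{(j+1)}_i,\ 1\le i\le j<m\big\}.
\end{equation}
The Gelfand--Naimark formula (see, e.g., \cite[Section 2]{Ahn}) states that
\begin{equation}
\label{eq:GN}
\Delta(\rho+s)\,\E\,e^{\ip{s}{h(X)}}=\Delta(\rho)\,\frac{A(\rho+s,x)}{A(\rho,x)},\qquad s\in\R^m.
\end{equation}

We also use standard facts about log-concavity \cite{BGVV}. By Pr\'ekopa's theorem, integrating a log-concave function over some of its variables gives a log-concave function of the others. A random vector is \emph{log-concave} if it has a log-concave density on the affine hull of its support. This property is preserved by affine maps and by limits in distribution. A real log-concave variable $\xi$ with variance $\sigma^2>0$ has density at most $1/\sigma$, and
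\begin{equation}
\label{eq:borell}
\E|\xi-\E\xi|^p\le(Cp\sigma)^p,\qquad p\ge1.
\end{equation}

\begin{definition}
An invariant random matrix $X$ is \emph{regular} if $\ell(X)$ has a density $A(\rho,x)g(x)$, where $g$ is a bounded log-concave function with compact support in $\cCh$. A random matrix in $\Pm$ is \emph{admissible} if it is a limit in distribution of regular matrices.
\end{definition}

\begin{example}
\label{ex:admissible}
Every invariant matrix with a fixed spectrum is admissible: take $g$ proportional to the indicator of a small ball in $\Ch$ close to $\ell(X)$. Also, an invariant matrix is admissible whenever $\ell(X)$ has a density $A(\rho,x)g(x)$ with $g$ log-concave on $\Ch$: restrict $g$ to increasing compact convex subsets of $\Ch$ and normalize.
\end{example}

\begin{lemma}
\label{lem:logconcave}
If $X$ is admissible then $(\ell(X),h(X))$ is log-concave. In particular, it has moments of all orders.
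\end{lemma}

\begin{proof}
It suffices to treat regular $X$. By \eqref{eq:GT}, the density of $(x^{(1)},\ldots,x^{(m)})$ is the product of $g(x^{(m)})$, the exponential of an affine function, and the indicator of a convex cone. The vector $(\ell(X),h(X))$ is a linear function of this array.
\end{proof}

\begin{proposition}
\label{prop:closure}
If $X_1,\ldots,X_n$ are independent and admissible then $S_n$ is admissible.
\end{proposition}

\begin{proof}
By induction and the continuity of $(X,Y)\mapsto X^{1/2}YX^{1/2}$, it suffices to show that $S_2$ is regular when $X_1,X_2$ are regular, with functions $g_1,g_2$.

Let $d=m(m-1)/2$. Lemma \ref{lem:hive} provides a convex cone $\mathcal K\subset\R^m\times\R^m\times\R^d$ and a surjective linear map $\nu:\R^{2m+d}\to\R^m$, with $\nu(\mathcal K)\subset\cCh$, such that
\begin{equation}
\label{eq:product}
A(w,x)A(w,y)=\Delta(w)\int_{\R^d}\one_{\mathcal K}(x,y,\omega)\,A\big(w,\nu(x,y,\omega)\big)\dd\omega
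\end{equation}
for $w,x,y\in\Ch$. Moreover, $\omega$ is bounded on $\mathcal K$ when $(x,y)$ is bounded. Let $g$ be the density of the image under $\nu$ of the measure
$$
\Delta(\rho)\,g_1(x)\,g_2(y)\,\one_{\mathcal K}(x,y,\omega)\dd x\dd y\dd\omega .
$$
Then $g$ is bounded, has compact support in $\cCh$, and is log-concave by Pr\'ekopa's theorem.

Let $\kappa_1\ge\cdots\ge\kappa_m\ge0$ be integers and put $w=\rho+\kappa$. The function
$$
\varphi_\kappa(x)=\frac{\Delta(\rho)A(w,x)}{\Delta(w)A(\rho,x)}
$$
is a positive multiple of the Schur polynomial of index $\kappa$ in $e^{x_1},\ldots,e^{x_m}$. By \eqref{eq:GN}, extended to $\cCh$ by continuity, $\E\varphi_\kappa(\ell(X))=\E e^{\ip{\kappa}{h(X)}}$ for every invariant $X$. Lemma \ref{lem:additive} and \eqref{eq:product} now give
\begin{align*}
\E\varphi_\kappa(\ell(S_2))
&=\frac{\Delta(\rho)^2}{\Delta(w)^2}\iint A(w,x)A(w,y)g_1(x)g_2(y)\dd x\dd y\\
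&=\frac{\Delta(\rho)}{\Delta(w)}\int A(w,z)g(z)\dd z
=\int\varphi_\kappa(z)A(\rho,z)g(z)\dd z .
\end{align*}
The Schur polynomials span the algebra of symmetric polynomials, which separates the points of $\cCh$, and $\ell(S_2)$ is bounded. By the Stone--Weierstrass theorem, $\ell(S_2)$ has the density $A(\rho,z)g(z)$.
\end{proof}

\section{The sharp approximation inequality on \texorpdfstring{$\boldsymbol{\Pm}$}{Pm}}
\label{sec:main}

Define
$$
D(w,x)=e^{-\ip{w}{x}}A(w,x)=\sum_{\tau\in\mathfrak S_m}\sgn(\tau)\,e^{\ip{\tau w-w}{x}},
$$
where the symmetric group $\mathfrak S_m$ acts by permuting coordinates. Formula \eqref{eq:survival} below is from \cite{BBO}; we include its short proof.

\begin{lemma}
\label{lem:joint}
Let $B$ be a standard Brownian motion in $\R^m$. For $w,x\in\Ch$,
\begin{equation}
\label{eq:survival}
D(w,x)=\Prob\big(x+tw+B_t\in\Ch\text{ for all }t\ge0\big).
\end{equation}
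Moreover, $D$ is log-concave on $\Ch\times\Ch$.
\end{lemma}

\begin{proof}
Put $Y_t=x+tw+B_t$. Since $|\tau w|=|w|$, we have $\frac12|\tau w-w|^2+\ip{\tau w-w}{w}=0$, so $D(w,Y_t)$ is a martingale. By the rearrangement inequality, $D(w,\cdot)$ is bounded on $\cCh$. It vanishes on the boundary of $\Ch$, where two columns of the determinant coincide. Also, $Y_t/t\to w$ almost surely, and $\ip{\tau w-w}{w}<0$ unless $\tau$ is the identity; hence $D(w,Y_t)\to1$. Optional stopping at the exit time from $\Ch$ gives \eqref{eq:survival}.

If $Y$ stays in $\cCh$ then $Y+\varepsilon\rho$ stays in $\Ch$ for every $\varepsilon>0$. By the continuity of $D$, we may therefore replace $\Ch$ by $\cCh$ inside the probability in \eqref{eq:survival}. Consequently $D(w,x)$ is the limit of
$$
\Prob\big(x+tw+B_t\in\cCh\text{ for all }t\in F\big)
$$
as the finite set $F$ increases to a dense subset of $(0,\infty)$. The condition in this probability defines a convex set in the variables $(w,x,(B_t)_{t\in F})$, and $(B_t)_{t\in F}$ has a log-concave density. By Pr\'ekopa's theorem the probability is log-concave in $(w,x)$, and so is its limit.
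\end{proof}

For $s\in\R^m$, let $u_{ij}=(s_i-s_j)/(j-i)$ and define
$$
Q(s)=\sum_{i<j}u_{ij}^2,\qquad L(s)=\max_{i<m}|s_i-s_{i+1}|=\max_{i<j}|u_{ij}| .
$$
On the open convex set $\Omega=\{s:\rho-s\in\Ch\}$, which is the set where every $u_{ij}<1$, define
$$
\Psi(s)=\sum_{i<j}\big[-\log(1-u_{ij})-u_{ij}\big].
$$
For a walk with admissible steps, put $\mu_n=\E\ell(S_n)$ and $W_n=h(S_n)-\E h(S_n)$, and define $R_n$ by
\begin{equation}
\label{eq:decomposition}
\ell(S_n)=\mu_n+W_n+R_n .
\end{equation}
By Lemma \ref{lem:additive}, $W_n$ is a sum of $n$ independent centered vectors.

\begin{theorem}
\label{thm:main}
Let $X_1,\ldots,X_n$ be independent and admissible. Then
\begin{equation}
\label{eq:main}
\log\E\,e^{\ip{s}{R_n}}\le\Psi(s),\qquad s\in\Omega .
\end{equation}
Consequently, for all $s\in\R^m$ and $t>0$,
\begin{gather}
\label{eq:variance}
\Var\ip{s}{R_n}\le Q(s)\le\tfrac12\pi^2|s|^2,\\
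\label{eq:tail}
\Prob\big(|\ip{s}{R_n}|>\sqrt{2Q(s)t}+L(s)t\big)\le2e^{-t}.
\end{gather}
For every $m$ and $n$, the bounds $\Psi(s)$ and $Q(s)$ are the suprema of the corresponding left-hand sides over steps with fixed spectra.

For arbitrary independent invariant steps, \eqref{eq:main}--\eqref{eq:tail} hold when all expectations and probabilities, including those defining $R_n$, are conditional on $\ell(X_1),\ldots,\ell(X_n)$.
\end{theorem}

\begin{proof}
First let $S$ be a regular matrix, with function $g$, and put $Z=\ell(S)-h(S)$, a bounded random vector. For $s\in\Omega$, we condition on $\ell(S)$ and apply \eqref{eq:GN} at $-s$ to obtain
\begin{align}
\label{eq:mgf}
\E\,e^{\ip{s}{Z}}
&=\frac{\Delta(\rho)}{\Delta(\rho-s)}\int_{\Ch}e^{\ip{s}{x}}A(\rho-s,x)\,g(x)\dd x\nonumber\\
&=\prod_{i<j}\frac1{1-u_{ij}}\cdot\int_{\Ch}D(\rho-s,x)\,e^{\ip{\rho}{x}}g(x)\dd x .
\end{align}
By Lemma \ref{lem:joint}, the last integrand is log-concave in $(s,x)$. By Pr\'ekopa's theorem, the last integral is log-concave in $s$. Therefore the function
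$$
s\mapsto\log\E\,e^{\ip{s}{Z-\E Z}}-\Psi(s),
$$
which differs from the logarithm of that integral by a linear function, is concave on $\Omega$. Its value and its gradient vanish at $s=0$, so it is nonpositive. Expanding to second order at $0$ also gives $\Var\ip{s}{Z}\le Q(s)$.

By Proposition \ref{prop:closure}, $S_n$ is a limit in distribution of regular matrices. The corresponding vectors $Z$ converge in distribution to $\ell(S_n)-h(S_n)$ and have bounded covariance matrices, so their means converge as well. Fatou's lemma now yields \eqref{eq:main} and the first inequality in \eqref{eq:variance}.

For the second inequality, extend $s$ by zero to $\mathbb Z$ and apply Parseval's identity, using
$$
\sum_{q\ge1}\frac{2-2\cos q\theta}{q^2}=\pi|\theta|-\frac{\theta^2}2\le\frac{\pi^2}2,\qquad|\theta|\le\pi .
$$
Next, the power series of the logarithm gives
\begin{equation}
\label{eq:subgamma}
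\Psi(\theta s)\le\frac{\theta^2Q(s)}{2(1-|\theta|L(s))}\qquad\text{when }|\theta|L(s)<1 .
\end{equation}
Chernoff's inequality then gives \eqref{eq:tail}; see \cite[Section 2.4]{BLM}.

To prove sharpness, take $\ell(X_1)=t\rho$ and $X_2=\cdots=X_n=I_m$. For $Z=\ell(S_n)-h(S_n)$ and $s\in\Omega$, formula \eqref{eq:GN} gives
\begin{equation}
\label{eq:extremal}
\E\,e^{\ip{s}{Z}}=\frac{D(\rho-s,t\rho)}{D(\rho,t\rho)}\prod_{i<j}\frac1{1-u_{ij}}\ \longrightarrow\ \prod_{i<j}\frac1{1-u_{ij}}
\end{equation}
as $t\to\infty$. Since $\Omega$ is a neighborhood of $0$, all moments of $Z$ converge. Hence $\log\E e^{\ip{s}{R_n}}\to\Psi(s)$ and $\Var\ip{s}{R_n}\to Q(s)$.

Finally, given their spectra, independent invariant steps are independent and invariant with fixed spectra. They are then admissible by Example \ref{ex:admissible}.
\end{proof}

\begin{example}
\label{ex:coordinates}
Since $Q(e_k)=\sum_{j\ne k}(j-k)^{-2}$, each coordinate of $R_n$ has variance less than $\pi^2/3$. The first and last coordinates, which govern the Thompson distance $\max\{\ell_1,-\ell_m\}$, have variance less than $\pi^2/6$.

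For $1\le k<m$, let $\one_k=e_1+\cdots+e_k$ and $\bar k=\min\{k,m-k\}$. At most $\min\{q,\bar k\}$ pairs $i\le k<j$ have $j-i=q$. Therefore
\begin{equation}
\label{eq:partial}
Q(\one_k)\le H_{\bar k}+1\le2H_{\bar k},\qquad L(\one_k)=1 .
\end{equation}
\end{example}

\begin{remark}
The limit in \eqref{eq:extremal} is the moment-generating function of
$$
\sum_{i<j}\frac{\eta_{ij}}{j-i}\,(e_i-e_j),
$$
where the $\eta_{ij}$ are independent standard exponential variables. The first coordinate of this vector has mean $H_{m-1}$, whereas $\ell(I_m)-h(I_m)=0$. For an equal mixture of $I_m$ and the matrix used in \eqref{eq:extremal}, the variance of $\ell_1-h_1$ is thus of order $(\log m)^2$ when $t$ is large. So one cannot omit both admissibility and conditioning from Theorem \ref{thm:main}.
\end{remark}

Inequalities for independent sums now pass to the spectrum. Let $d_W(\xi)$ denote the Wasserstein-$1$ distance from the distribution of $\xi$ to the standard normal distribution. Let $\kappa_m$ be the least constant such that
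$$
\Var f(Y)\le\kappa_m\,\|\Cov Y\|_{\rm op}\,\E|\nabla f(Y)|^2
$$
for all log-concave $Y$ in $\R^m$ and all smooth Lipschitz $f$. Klartag \cite{Klartag} proved that $\kappa_m\le C\log m$. A bound independent of $m$ is announced in the preprint \cite{BK}; we do not rely on it.

\begin{corollary}
\label{cor:transfer}
Let $X_1,\ldots,X_n$ be independent and admissible, let $s\in\R^m$, and put $\xi_j=\ip{s}{W_j-W_{j-1}}$ and $\sigma^2=\sum_j\Var\xi_j$.

\smallskip\noindent
{\rm(i)} Let $U=\max_{j\le n}|\ip{s}{\ell(S_j)-\mu_j}|$ and $M=\max_{j\le n}|\xi_j|$. For $t,t_0,y>0$, with $\delta=\sqrt{2Q(s)y}+L(s)y$ and $\varepsilon=2ne^{-y}$,
$$
\Prob(U>3t+t_0+4\delta)\le\Prob(M>t_0)+\big[\Prob(U>t)+\varepsilon\big]^2+\varepsilon .
$$

\noindent
{\rm(ii)} We have $\big|\sqrt{\Var\ip{s}{\ell(S_n)}}-\sigma\big|\le\sqrt{Q(s)}$. If $\sigma>0$ then
$$
d_W\Big(\frac{\ip{s}{\ell(S_n)-\mu_n}}\sigma\Big)\le\frac{\sqrt{Q(s)}+C\max_j\sqrt{\Var\xi_j}}\sigma .
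$$

\noindent
{\rm(iii)} If the steps have fixed spectra then $\Var\xi_j\le Q(s)$ for each $j$, and $\|\Cov\ell(S_n)\|_{\rm op}\le2\pi^2n$. Moreover, for smooth Lipschitz $f$,
$$
\Var f(\ell(S_n))\le2\pi^2n\,\kappa_m\,\E|\nabla f(\ell(S_n))|^2 .
$$
\end{corollary}

\begin{proof}
(i) Let $U'=\max_{j\le n}|\xi_1+\cdots+\xi_j|$. By \eqref{eq:tail}, $\Prob(|U-U'|>\delta)\le\varepsilon$. The classical Hoffmann-J{\o}rgensen inequality \cite{KR} gives
$$
\Prob\big(U'>3(t+\delta)+t_0\big)\le\Prob(M>t_0)+\big[\Prob(U'>t+\delta)\big]^2 .
$$
Combining these two inequalities proves (i).

(ii) The first statement follows from \eqref{eq:decomposition} and \eqref{eq:variance}. The Berry--Esseen theorem in $L^1$ \cite[Chapter 4]{CGS} gives $d_W(\sigma^{-1}\sum_j\xi_j)\le C\sigma^{-3}\sum_j\E|\xi_j|^3$. Each $\xi_j$ is log-concave by Lemma \ref{lem:logconcave}, so \eqref{eq:borell} bounds this quantity by $C\sigma^{-1}\max_j\sqrt{\Var\xi_j}$. Adding $\ip{s}{R_n}/\sigma$ changes the distance by at most $\sqrt{Q(s)}/\sigma$.

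(iii) For a single step with a fixed spectrum, \eqref{eq:decomposition} reads $W_1=-R_1$. Hence $\Var\xi_j\le Q(s)$. By (ii), $\Var\ip{s}{\ell(S_n)}\le(\sqrt n+1)^2Q(s)\le2\pi^2n|s|^2$. The last assertion follows because $\ell(S_n)$ is log-concave.
\end{proof}

By (ii) and (iii), when the steps have fixed spectra, a log-eigenvalue of the walk is asymptotically normal as soon as its variance tends to infinity. This holds however the dimension, the index of the eigenvalue, and the steps vary.

\begin{remark}
The proof does not carry over to real matrices. For two nonscalar, orthogonally invariant $2\times2$ steps with fixed spectra, $\tr S_2$ has an arcsine distribution. The density of $\ell_1(S_2)$ is then unbounded, and so it is not log-concave. We do not know whether \eqref{eq:variance} holds for real steps with fixed spectra after multiplying the bound by an absolute constant.
\end{remark}

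\section{The Riemannian distance of the random walk}
\label{sec:distance}

In the extremal case \eqref{eq:extremal}, the Euclidean norm of $R_n$ is of order $\sqrt m$. We show that its effect on $d_R(I_m,S_n)$ is nevertheless of order one.

\subsection{Moments of a single step}

For an invariant matrix $X$ with $\ell(X)=x$ fixed, let $\gamma(x)=\E h(X)$; we use this notation in every dimension. Let $b=\nabla\log\Delta(\rho)$, so that
\begin{equation}
\label{eq:b}
b_k=H_{m-k}-H_{k-1},\qquad \ip{b}{y}=\sum_{i<j}\frac{y_i-y_j}{j-i}.
\end{equation}
Differentiating \eqref{eq:GN} at $s=0$ gives the explicit formula
$$
\gamma(x)=\frac{\nabla_wA(\rho,x)}{A(\rho,x)}-b,\qquad x\in\Ch,
$$
and $\gamma$ is continuous on $\cCh$.

\begin{lemma}
\label{lem:identity}
Let $X$ be invariant with $\ell(X)=x\in\cCh$ fixed. Then $\E e^{h_{k+1}(X)-h_k(X)}=1$ for $k<m$, the vector $\gamma(x)$ lies in $\cCh$, and
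\begin{equation}
\label{eq:second}
|x|^2=\E|h(X)|^2+2\ip{b}{\gamma(x)} .
\end{equation}
\end{lemma}

\begin{proof}
By continuity we may assume that $x\in\Ch$. For $s=e_{k+1}-e_k$, the vector $\rho+s$ is obtained from $\rho$ by a transposition, so both $\Delta$ and $A$ change sign in \eqref{eq:GN}. This proves the first claim, and the second follows by Jensen's inequality. For the third, apply the Laplacian in $s$ to \eqref{eq:GN} at $s=0$. The polynomial $\Delta$ is harmonic, and $A(\cdot,x)$ is an eigenfunction of the Laplacian with eigenvalue $|x|^2$. Dividing by $\Delta(\rho)$ gives \eqref{eq:second}.
\end{proof}

The next lemma says that the total variance of a step is controlled by its drift.

\begin{lemma}
\label{lem:drift}
There is an absolute constant $C_0\ge4$ such that every invariant matrix $X$ with a fixed spectrum satisfies
\begin{equation}
\label{eq:drift}
\|\Cov h(X)\|_{\rm op}\le\tfrac12\pi^2,\qquad
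\tr\Cov h(X)\le C_0\,\E\big[h_1(X)-h_m(X)\big].
\end{equation}
\end{lemma}

\begin{proof}
The first inequality follows from Corollary \ref{cor:transfer}(iii) and \eqref{eq:variance}. For the second, we may assume by continuity that $\ell(X)\in\Ch$. Write $h=h(X)$, and let $\mathcal F_j$ be generated by $x^{(j)},\ldots,x^{(m)}$. By \eqref{eq:GT}, given $\mathcal F_j$, the remaining rows are distributed as those of an invariant $j\times j$ matrix with log-eigenvalues $x^{(j)}$. Hence
$$
M_j:=\E[h\mid\mathcal F_j]=\big(\gamma(x^{(j)}),h_{j+1},\ldots,h_m\big).
$$
Since $M_1=h$ and $M_m=\E h$, orthogonality of martingale increments gives
\begin{equation}
\label{eq:orthogonal}
\tr\Cov h=\sum_{j=2}^m\E\tr\Cov(M_{j-1}\mid\mathcal F_j).
\end{equation}

Fix $j$, and take all distributions and moments in the next two paragraphs conditionally on $\mathcal F_j$. By \eqref{eq:GT}, the vector $y=x^{(j-1)}$ has density proportional to
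$$
e^{y_1+\cdots+y_{j-1}}\prod_{i<i'}(e^{y_i}-e^{y_{i'}})
$$
on a product of intervals. The mixed second derivatives of the logarithm of this density are positive. By the continuous FKG inequality \cite{KarlinRinott}, any two bounded, coordinatewise increasing functions of $y$ therefore have nonnegative covariance. Each $\gamma_i(y)$ is such a function. Indeed, the $i$th pivot of a matrix $Y$ is the minimum of $v^*Y_{[i]}v$ over vectors with $v_i=1$, and so it increases with $Y$. Since $\sum_{i<j}\gamma_i(y)=\sum_{i<j}y_i$ differs from $-h_j$ by a constant, we obtain
$$
\sum_{i<j}\Var\gamma_i(y)\le\Var h_j,\qquad
\Cov(h_{j-1},h_j)=\Cov\big(\gamma_{j-1}(y),h_j\big)\le0 .
$$
With $\xi=h_{j-1}-h_j$, it follows that $\tr\Cov M_{j-1}\le2\Var h_j\le2\Var\xi$.

The variable $\xi$ is log-concave, and $\E e^{-\xi}=1$ by Lemma \ref{lem:identity}. Its variance $\sigma^2$ is at most $\pi^2$, by the first inequality in \eqref{eq:drift} in dimension $j$. The bound on the density of $\xi$ gives $\Prob(|\xi-\E\xi|\ge\sigma/4)\ge\frac12$. Since $e^{-v}-1+v\ge\frac13\min\{v^2,1\}$ for real $v$,
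$$
e^{\E\xi}=\E\,e^{-(\xi-\E\xi)}\ge1+\sigma^2/96 .
$$
As $\sigma\le\pi$, this implies $\sigma^2\le C\,\E\xi$.

Removing the conditioning, we find that the $j$th term in \eqref{eq:orthogonal} is at most $C\,\E[h_{j-1}-h_j]$. Summing over $j$ completes the proof.
\end{proof}

\subsection{Approximation and concentration of the distance}

For $x,z\in\R^m$, define
$$
N(x)=\max\{\ip{s}{x}:s\in\cCh,\ |s|\le1\},\qquad
\|z\|_*=\max_{1\le k<m}\frac{|\ip{\one_k}{z}|}{H_{\bar k}} .
$$
Then $N(x)\le|x|$, with equality on $\cCh$. In particular, $d_R(I_m,S_n)=N(\ell(S_n))$.

\begin{lemma}
\label{lem:norm}
If $x,z\in\R^m$ and the coordinates of $z$ sum to zero, then $|N(x+z)-N(x)|\le2\|z\|_*$. For independent admissible steps, the coordinates of $R_n$ sum to zero and
$$
\Prob(\|R_n\|_*>2t+5)\le3e^{-t},\qquad t>0 .
$$
\end{lemma}

\begin{proof}
For $s\in\cCh$, summation by parts gives
$$
|\ip{s}{z}|=\Big|\sum_{k<m}(s_k-s_{k+1})\ip{\one_k}{z}\Big|
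\le\|z\|_*\sum_{k<m}(s_k-s_{k+1})H_{\bar k}=\|z\|_*\ip{s}{v}.
$$
Here the nonzero entries of $v$ are $\pm1,\pm\frac12,\ldots,\pm1/\lfloor m/2\rfloor$, so $|v|\le\pi/\sqrt3<2$. This proves the first claim.

The coordinates of $R_n$ sum to zero because those of $\ell(S_n)-h(S_n)$ do. Apply \eqref{eq:tail} with $s=\one_k$ and with $(t+2)H_{\bar k}$ in place of $t$. By \eqref{eq:partial}, the resulting threshold is at most $(2\sqrt{t+2}+t+2)H_{\bar k}\le(2t+5)H_{\bar k}$. Since $H_q\ge\max\{1,\log(q+1)\}$, the exceptional probabilities have sum at most
\begin{equation}
\label{eq:union}
\sum_{k<m}2e^{-(t+2)H_{\bar k}}\le4e^{-t}\sum_{q\ge1}(q+1)^{-2}\le3e^{-t}.
\end{equation}
This proves the tail bound.
\end{proof}

For $y\in\cCh$, set
$$
r(y)=\big(|y|^2+2\ip{b}{y}\big)^{1/2},
$$
so that $r(y)\ge|y|$ by \eqref{eq:b}. For a walk with admissible steps, let
$$
\Gamma_n=\sum_{j=1}^n\E h(X_j),\qquad r_n=r(\Gamma_n),\qquad v_n=\mu_n/|\mu_n| ,
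$$
with $v_n=0$ if $\mu_n=0$. Lemma \ref{lem:identity} shows that $\Gamma_n\in\cCh$. Applied conditionally on $\ell(S_n)$, it also gives the exact formula
\begin{equation}
\label{eq:exact}
\E\,d_R(I_m,S_n)^2=r_n^2+\E|W_n|^2 .
\end{equation}

\begin{theorem}
\label{thm:distance}
Let $X_1,\ldots,X_n$ be independent admissible matrices that satisfy \eqref{eq:drift}, for instance invariant matrices with arbitrary fixed spectra. Then, for $t\ge1$,
\begin{equation}
\label{eq:linear}
\Prob\big(|d_R(I_m,S_n)-r_n-\ip{v_n}{W_n}|>Ct\big)\le e^{-t}.
\end{equation}
Moreover, $\sigma_n^2:=\Var\ip{v_n}{W_n}\le\frac12\pi^2n$ and, for $t\ge1$,
\begin{gather}
\label{eq:mean}
|\E\,d_R(I_m,S_n)-r_n|\le C,\qquad\big|\sqrt{\Var d_R(I_m,S_n)}-\sigma_n\big|\le C,\\
\label{eq:bernstein}
\Prob\big(|d_R(I_m,S_n)-r_n|>C(\sigma_n\sqrt t+t)\big)\le e^{-t}.
\end{gather}
If $\sigma_n>0$ then $d_W\big((d_R(I_m,S_n)-r_n)/\sigma_n\big)\le C/\sigma_n$.
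\end{theorem}

\begin{proof}
We omit the subscript $n$, and write $\zeta=d_R(I_m,S_n)$ and $T=\E|W|^2$. Every positive definite matrix satisfies $h_1-h_m\le\ell_1-\ell_m$. Summing \eqref{eq:drift} over the steps therefore gives
\begin{equation}
\label{eq:T}
T\le C_0\ip{e_1-e_m}{\Gamma}\le C\min\{r,|\mu|\}.
\end{equation}
By \eqref{eq:decomposition} and Lemma \ref{lem:norm},
\begin{equation}
\label{eq:step1}
|\zeta-N(\mu+W)|\le2\|R\|_* .
\end{equation}
Suppose that $\mu\ne0$. Since $v\in\cCh$, we have $\ip{v}{\mu+W}\le N(\mu+W)\le|\mu+W|$, and hence
\begin{equation}
\label{eq:step2}
0\le N(\mu+W)-|\mu|-\ip{v}{W}\le\min\Big\{\frac{|W|^2}{2|\mu|},\,2|W|\Big\}.
\end{equation}
If $\mu=0$ then $W=0$ by \eqref{eq:T}, and the middle expression vanishes.

For a unit vector $\theta$, the variable $\ip{\theta}{W}$ is a sum of independent centered log-concave variables, each of variance at most $\pi^2/2$. By \eqref{eq:borell} and Bernstein's inequality \cite[Section 2.8]{BLM},
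\begin{equation}
\label{eq:weak}
\|\ip{\theta}{W}\|_{L^p}\le C\Big(\sqrt{p\Var\ip{\theta}{W}}+p\Big)\le C\big(\sqrt{pT}+p\big),\qquad p\ge1 .
\end{equation}
The vector $W$ is log-concave, by Proposition \ref{prop:closure} and Lemma \ref{lem:logconcave}. For such a vector, Paouris' inequality, in the form given in \cite{ALLOPT}, states that
$$
(\E|W|^p)^{1/p}\le C\Big(\E|W|+\sup_{|\theta|=1}\|\ip{\theta}{W}\|_{L^p}\Big).
$$
Taking $p=t$ and applying Markov's inequality, we find that $|W|\le C(\sqrt{tT}+t)$ with probability at least $1-e^{-t}$. On this event the minimum in \eqref{eq:step2} is at most $Ct$: use its first term and \eqref{eq:T} if $t\le T$, and its second term if $t>T$. Combining this with \eqref{eq:step1} and Lemma \ref{lem:norm}, and enlarging $C$, we obtain
\begin{equation}
\label{eq:step3}
\Prob\big(\big|\zeta-|\mu|-\ip{v}{W}\big|>Ct\big)\le e^{-t},\qquad t\ge1 .
\end{equation}

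It remains to replace $|\mu|$ by $r$. Jensen's inequality and \eqref{eq:step3} give $0\le\E\zeta-|\mu|\le C$. By \eqref{eq:step3} and \eqref{eq:T}, $\Var\zeta\le2T+C\le C(\E\zeta+1)$. It then follows from \eqref{eq:exact} and \eqref{eq:T} that
$$
(\E\zeta)^2\le r^2+Cr,\qquad r^2\le(\E\zeta)^2+C(\E\zeta+1).
$$
Thus $|\E\zeta-r|\le C$, and so
\begin{equation}
\label{eq:center}
\big||\mu|-r\big|\le C .
\end{equation}
This proves \eqref{eq:linear}, which implies \eqref{eq:mean}. Inequality \eqref{eq:bernstein} follows from \eqref{eq:linear} and the first bound in \eqref{eq:weak} with $\theta=v$. The normal approximation follows from \eqref{eq:linear} as in the proof of Corollary \ref{cor:transfer}(ii).
\end{proof}

We next give a maximal inequality that requires neither admissibility nor any moment condition.

\begin{theorem}
\label{thm:maximal}
Let $X_1,\ldots,X_n$ be arbitrary independent invariant matrices in $\Pm$, and put $G_j=\sum_{i\le j}\gamma(\ell(X_i))$. For $t\ge1$,
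$$
\Prob\Big(\max_{j\le n}\big|d_R(I_m,S_j)-r(G_j)\big|>C\big(\sqrt{nt}+t\big)\Big)\le e^{-t}.
$$
\end{theorem}

\begin{proof}
Condition on the spectra of the steps. Then $G_j=\Gamma_j$, and the coordinates of $W_j$ sum to zero because $\det S_j$ is nonrandom. Since $N(\mu_j)=|\mu_j|$, Lemma \ref{lem:norm} and \eqref{eq:center} give
$$
|d_R(I_m,S_j)-r(G_j)|\le2\|W_j\|_*+2\|R_j\|_*+C .
$$
By Lemma \ref{lem:norm} and a union bound, $\max_j\|R_j\|_*\le2(t+\log n)+5$ with probability at least $1-3e^{-t}$.

For a single step with a fixed spectrum we have $W_1=-R_1$. Hence \eqref{eq:main} and independence give $\log\E e^{\theta\ip{\one_k}{W_n}}\le n\Psi(-\theta\one_k)$ for $|\theta|<1$. By \eqref{eq:subgamma}, \eqref{eq:partial}, and Doob's inequality for the submartingales $e^{\theta\ip{\one_k}{W_j}}$,
$$
\Prob\Big(\max_{j\le n}|\ip{\one_k}{W_j}|>2\sqrt{nH_{\bar k}\,y}+y\Big)\le2e^{-y},\qquad y>0 .
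$$
Take $y=(t+2)H_{\bar k}$ and use \eqref{eq:union}. With probability at least $1-3e^{-t}$, we then have $\max_j\|W_j\|_*\le2\sqrt{n(t+2)}+t+2$. Since $\log n\le\sqrt n$, the result follows on replacing $t$ by $t+\log6$.
\end{proof}

\begin{remark}
The order $\sqrt n$ cannot be improved. Let $m=2$ and $\ell(X_j)=(c,-c)$ for all $j$, with $c>0$. Then $v_n=(e_1-e_2)/\sqrt2$, and \eqref{eq:extremal} shows that $\sigma_n^2/n\to Q(v_n)=2$ as $c\to\infty$. By \eqref{eq:mean}, the standard deviation of the distance is within $C$ of $\sigma_n$.
\end{remark}

\section{The random walk with complex Wishart matrices}
\label{sec:wishart}

Let $a\ge m$ be real, and let $X_1,X_2,\ldots$ be independent, each with density proportional to $(\det X)^{a-m}e^{-\tr X}$ on $\Pm$. Put $a_k=a-k+1$, let $\psi$ be the digamma function, and define, as in \cite{BR},
$$
U_n=\max_{1\le j\le n}d_R(I_m,S_j).
$$
There is no conditioning in the following result.

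\begin{proposition}
\label{prop:wishart}
These steps are admissible and satisfy \eqref{eq:drift}, and
\begin{equation}
\label{eq:wishart_r}
r_n^2=n^2\sum_{k=1}^m\psi(a_k)^2+2n\sum_{k=1}^m(H_{m-k}-H_{k-1})\,\psi(a_k).
\end{equation}

\noindent
{\rm(i)} We have $\E\,d_R(I_m,S_n)^2=r_n^2+n\sum_k\psi'(a_k)$ and $|\E\,d_R(I_m,S_n)-r_n|\le C$.

\smallskip\noindent
{\rm(ii)} For $t\ge1$,
$$
\Prob\Big(|U_n-r_n|>C\sqrt{\frac{nt}{a-m+1}}+Ct\Big)\le ne^{-t}.
$$

\noindent
{\rm(iii)} For $k=1,\ldots,m$,
$$
\Big|\sqrt{\Var\ell_k(S_n)}-\sqrt{n\psi'(a_k)}\Big|\le\frac\pi{\sqrt3},
\qquad
d_W\Big(\frac{\ell_k(S_n)-\E\ell_k(S_n)}{\sqrt{n\psi'(a_k)}}\Big)\le C\sqrt{\frac{a_k}n}.
$$
\end{proposition}

\begin{proof}
By the Weyl integration formula, $\ell(X_1)$ has density $A(\rho,x)g(x)$ on $\Ch$, where $g$ is proportional to
$$
e^{\ip{\rho}{x}}\prod_{i<j}\big(1-e^{x_j-x_i}\big)\prod_{j=1}^m\exp\big(a_mx_j-e^{x_j}\big).
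$$
Each factor is log-concave on $\Ch$, so $X_1$ is admissible by Example \ref{ex:admissible}.

By the complex Bartlett decomposition \cite{Goodman}, the pivots of $X_1$ are independent gamma variables with shapes $a_1,\ldots,a_m$ and unit scale. Hence $\E h_k(X_1)=\psi(a_k)$, which gives \eqref{eq:wishart_r}, and $\Cov h(X_1)$ is diagonal with entries $\psi'(a_k)$. The function $\psi'$ is decreasing, and $1/y\le\psi'(y)\le2/y$ for $y\ge1$. Therefore $\|\Cov h(X_1)\|_{\rm op}\le2/a_m\le2$, and
$$
\tr\Cov h(X_1)\le2\sum_{k=2}^m\psi'(a_k)\le4\sum_{k=2}^m\frac1{a_k}=4\big[\psi(a_1)-\psi(a_m)\big].
$$
This verifies \eqref{eq:drift}.

Part (i) now follows from \eqref{eq:exact} and \eqref{eq:mean}. Both sums in \eqref{eq:wishart_r} are nonnegative, so $r_j$ increases with $j$, and
$$
|U_n-r_n|\le\max_{j\le n}|d_R(I_m,S_j)-r_j| .
$$
Since $\sigma_j^2\le2n/a_m$ for $j\le n$, part (ii) follows from \eqref{eq:bernstein} and a union bound. Part (iii) is Corollary \ref{cor:transfer}(ii) with $s=e_k$.
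\end{proof}

\begin{remark}
For $a=m$, the eigenvalues of $S_n$ are distributed as the squared singular values of a product of $n$ complex Ginibre matrices. For fixed $k$, Liu, Wang, and Wang \cite{LWW} proved that $\ell_k(S_n)$ is asymptotically normal when $m\to\infty$ and $n/m\to\infty$, and they found a different limit for the largest eigenvalue when $n/m$ tends to a positive constant. Part (iii) gives the rate $\sqrt{(m-k+1)/n}$ for every $k$, $m$, and $n$.
\end{remark}

\appendix

\section{The product formula}
\label{appendix}

The following continuous form of the Littlewood--Richardson rule is known; see \cite{BBO2} for a version for all finite Coxeter groups. We derive it in the normalization used above.

\begin{lemma}
\label{lem:hive}
Let $d=m(m-1)/2$. There exist a polyhedral cone $\mathcal K\subset\R^{2m+d}$ and a surjective linear map $\nu:\R^{2m+d}\to\R^m$, with $\nu(\mathcal K)\subset\cCh$, for which \eqref{eq:product} holds. If $(x,y,\omega)\in\mathcal K$ and $(x,y)$ stays bounded, then $\omega$ stays bounded.
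\end{lemma}

\begin{proof}
Consider the vertices of a triangular grid of side $m$. A \emph{hive} is a real labeling of these vertices, equal to zero at one specified corner, such that in each unit rhombus the sum at the two obtuse vertices is at least the sum at the two acute vertices. The successive differences along the three sides, suitably oriented, are vectors $x,y,\nu\in\cCh$ with $\sum_i\nu_i=\sum_i(x_i+y_i)$. Once $x$ and $y$ are given, $d$ labels remain, and we denote them by $\omega$. Let $\mathcal K$ be the set of triples $(x,y,\omega)$ that form hives.

The vector $\nu$ is a surjective linear function of $(x,y,\omega)$. The sections $P(x,y)=\{\omega:(x,y,\omega)\in\mathcal K\}$ are nonempty polytopes for $x,y\in\cCh$ \cite{Buch,KT}. As sections of a polyhedral cone, they vary continuously with $(x,y)$. In particular they are locally uniformly bounded.

For an integer vector $\kappa\in\cCh$, let $\chi_\kappa$ be the irreducible character of $U(m)$ with highest weight $\kappa$, regarded as a Laurent polynomial. The hive form of the Littlewood--Richardson rule \cite{Buch,KT} states that, for integer $x,y\in\cCh$,
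$$
\chi_x\,\chi_y=\sum_{\omega\in P(x,y)\cap\mathbb Z^d}\chi_{\nu(x,y,\omega)} .
$$
Apply this to $qx$ and $qy$, where $q$ is a positive integer, and evaluate at $z=(e^{w_1/q},\ldots,e^{w_m/q})$. By Weyl's formula, $\chi_\kappa(z)=A(w,(\kappa+\rho)/q)/\Delta(z)$. Therefore
$$
A\Big(w,x+\frac\rho q\Big)A\Big(w,y+\frac\rho q\Big)
=\Delta(z)\sum_{\omega\in P(x,y)\cap q^{-1}\mathbb Z^d}A\Big(w,\nu(x,y,\omega)+\frac\rho q\Big).
$$
As $q\to\infty$, we have $q^d\Delta(z)\to\Delta(w)$, and $q^{-d}$ times the sum converges to the Riemann integral over $P(x,y)$. This proves \eqref{eq:product} for integer $x,y$.

Both sides of \eqref{eq:product} are unchanged when $(w,x,y)$ is replaced by $(cw,x/c,y/c)$ with $c>0$. Hence the identity holds for rational $x,y$, and by continuity for all $x,y\in\Ch$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALLOPT}
R. Adamczak, R. Lata{\l}a, A. E. Litvak, K. Oleszkiewicz, A. Pajor, and N. Tomczak-Jaegermann, A short proof of Paouris' inequality, \emph{Canad. Math. Bull.} 57 (2014), 3--8.

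\bibitem{Ahn}
A. Ahn, Extremal singular values of random matrix products and Brownian motion on $GL(N,\mathbb C)$, arXiv:2201.11809.

\bibitem{BR}
A. Bagyan and D. Richards, Hoffmann-J{\o}rgensen inequalities for random walks on the cone of positive definite matrices, arXiv:2206.10138.

\bibitem{BK}
K. Balasubramanian and S. Kasiviswanathan, A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures, arXiv:2610.07728.

\bibitem{Baryshnikov}
Yu. Baryshnikov, GUEs and queues, \emph{Probab. Theory Related Fields} 119 (2001), 256--274.

\bibitem{BBO}
P. Biane, P. Bougerol, and N. O'Connell, Littelmann paths and Brownian paths, \emph{Duke Math. J.} 130 (2005), 127--167.

\bibitem{BBO2}
P. Biane, P. Bougerol, and N. O'Connell, Continuous crystal and Duistermaat--Heckman measure for Coxeter groups, \emph{Adv. Math.} 221 (2009), 1522--1583.

\bibitem{BLM}
S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

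\bibitem{BL}
P. Bougerol and J. Lacroix, \emph{Products of Random Matrices with Applications to Schr\"odinger Operators}, Birkh\"auser, 1985.

\bibitem{BGVV}
S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou, \emph{Geometry of Isotropic Convex Bodies}, American Mathematical Society, 2014.

\bibitem{Buch}
A. S. Buch, The saturation conjecture (after A. Knutson and T. Tao), with an appendix by W. Fulton, \emph{Enseign. Math.} 46 (2000), 43--60.

\bibitem{CGS}
L. H. Y. Chen, L. Goldstein, and Q.-M. Shao, \emph{Normal Approximation by Stein's Method}, Springer, 2011.

\bibitem{Dong}
Q. Dong, Lyapunov exponents for products of truncated orthogonal matrices, arXiv:2505.04928.

\bibitem{Goodman}
N. R. Goodman, Statistical analysis based on a certain multivariate complex Gaussian distribution (an introduction), \emph{Ann. Math. Statist.} 34 (1963), 152--177.

\bibitem{GS}
V. Gorin and Y. Sun, Gaussian fluctuations for products of random matrices, \emph{Amer. J. Math.} 144 (2022), 287--393.

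\bibitem{HJ}
B. Hanin and T. Jiang, Global universality of singular values in products of many large random matrices, arXiv:2503.07872.

\bibitem{HP}
B. Hanin and G. Paouris, Non-asymptotic results for singular values of Gaussian matrix products, \emph{Geom. Funct. Anal.} 31 (2021), 268--324.

\bibitem{KarlinRinott}
S. Karlin and Y. Rinott, Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions, \emph{J. Multivariate Anal.} 10 (1980), 467--498.

\bibitem{KR}
A. Khare and B. Rajaratnam, The Hoffmann-J{\o}rgensen inequality in metric semigroups, \emph{Ann. Probab.} 45 (2017), 4101--4111.

\bibitem{Klartag}
B. Klartag, Logarithmic bounds for isoperimetry and slices of convex sets, \emph{Ars Inven. Anal.} (2023), Paper No. 4.

\bibitem{Klyachko}
A. A. Klyachko, Random walks on symmetric spaces and inequalities for matrix spectra, \emph{Linear Algebra Appl.} 319 (2000), 37--59.

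\bibitem{KT}
A. Knutson and T. Tao, The honeycomb model of $GL_n(\mathbb C)$ tensor products I: Proof of the saturation conjecture, \emph{J. Amer. Math. Soc.} 12 (1999), 1055--1090.

\bibitem{LWW}
D.-Z. Liu, D. Wang, and Y. Wang, Lyapunov exponent, universality and phase transition for products of random matrices, arXiv:1810.00433.

\bibitem{NST}
H. Narayanan, S. Sheffield, and T. Tao, Sums of GUE matrices and concentration of hives from correlation decay of eigengaps, \emph{Probab. Theory Related Fields} 190 (2024).

\bibitem{Newman}
C. M. Newman, The distribution of Lyapunov exponents: Exact results for random matrices, \emph{Comm. Math. Phys.} 103 (1986), 121--126.

\bibitem{Okounkov}
A. Okounkov, Brunn--Minkowski inequality for multiplicities, \emph{Invent. Math.} 125 (1996), 405--411.

\bibitem{RV}
M. R\"osler and M. Voit, $SU(d)$-biinvariant random walks on $SL(d,\mathbb C)$ and their Euclidean counterparts, arXiv:math/0309361.

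\end{thebibliography}

\end{document}
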